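\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,paralist,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{assump}{Assumption}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\ol{\overline}
\def\ii{\mathrm{i}}
\def\GDA{\textbf{\texttt{GT-GDA}}}
\def\GDAl{\textbf{\texttt{GT-GDA-Lite}}}
\def\LAD{\textbf{\texttt{Ladder-GDA}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Network-independent methods for distributed saddle point problems over directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether one distributed method, tuned without knowledge of the network, can converge linearly to the saddle point of $\sum_i\{g_i(\mb x)+\langle\mb y,P_i\mb x\rangle-h_i(\mb y)\}$ on every strongly connected weight-balanced directed graph. Such methods exist for undirected graphs, and for minimization with strongly convex local costs. We show that, for saddle point problems on directed graphs, no time-invariant linear method with messages of finite length has this property, whatever its memory and local computations. It is enough that two different coupling matrices occur in an otherwise perfectly conditioned quadratic problem. The result follows from an exact characterization. For local Jacobians $K_1,\dots,K_r$, a network-independent method exists if and only if $\det(\sum_at_aK_a)$ divides $\det(\sum_at_aM_a)$ for some symmetric positive definite matrices $M_a$. For $r=2$, this says that $K_1^{-1}K_2$ has real positive eigenvalues. We then show that the finite message length is essential. We propose $\LAD$, which tracks the gradient at a continuum of speeds and whose messages grow with time. With stepsizes that depend only on the local costs, it converges linearly on every network for all smooth strongly convex-strongly concave local costs.
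\end{abstract}

\section{Introduction}
Saddle point problems arise in constrained optimization, regression, and policy evaluation. When the data is spread over $n$ nodes, the task is to solve
\[
\mb P:\quad \min_{\mb x\in\R^{p_x}}\max_{\mb y\in\R^{p_y}}\ \frac1n\sum_{i=1}^n f_i(\mb x,\mb y),\qquad f_i(\mb x,\mb y):=g_i(\mb x)+\langle\mb y,P_i\mb x\rangle-h_i(\mb y),
\]
where only node $i$ knows $f_i$. The nodes communicate over a directed graph by taking averages with a doubly stochastic matrix $W$. The quality of the network is measured by $\lambda:=\|W-\frac1n\mb 1\mb 1^\top\|<1$.

Qureshi and Khan~\cite{QK} proposed two gradient tracking methods for this setting: $\GDA$, which also averages the matrices $P_i$, and $\GDAl$, which does not. They identified a regime in which the rate is independent of the network. Their stepsizes, however, are capped by a multiple of $(1-\lambda)^2$, so the methods have to be retuned as the network grows. One would like to fix the parameters once and let the network affect only the speed. The question is whether the dependence on $\lambda$ comes from the analysis, from the algorithm, or from the problem. We show that, among time-invariant linear methods with finite messages, it comes from the problem, and we determine which quadratic problems are free of it.

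\subsection{Related work}
On undirected graphs, network-independent stepsizes are known for minimization~\cite{NIDS}, and stepsizes that do not involve the spectral gap are known for min-max problems~\cite{MT}. Line searches remove further parameters~\cite{KSG}. For strictly convex local costs, zero-gradient-sum dynamics~\cite{LT} need no tuning, and the closely related Laplacian-gradient flow converges on weight-balanced directed graphs~\cite{CC}. Many saddle point methods instead set a stepsize or a number of consensus rounds from the spectral gap~\cite{QK,BSG,MRGK,HXCJ}. Complexity lower bounds such as~\cite{BSG} allow the method to know the network, and so do not address our question.

The closest negative results concern particular dynamics. Gharesifard and Cort\'es~\cite{GC1,GC2} showed that flows designed for undirected graphs can fail on weight-balanced directed graphs, and repaired them with a tuned gain. Standard second-order consensus and platoon controllers with fixed gains lose stability on long directed rings~\cite{SSM,TBS}. That failure can be avoided by connecting first-order consensus loops in series~\cite{HT}. Our theorem covers all linear redesigns, including series connections. To our knowledge, neither such an impossibility result nor a characterization of the solvable problems was known.

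We use several ideas from elsewhere. Distributed methods are described as linear systems in~\cite{SVL}. Dynamic average consensus appears in~\cite{ZM}, and small-gain arguments for gradient tracking in~\cite{NOS}. The link between wave propagation and real eigenvalues of matrix pencils goes back to Lax~\cite{Lax}, and Hermitian operators on normed spaces to Lumer~\cite{Lumer}. The quadratic analysis in~\cite{QK} perturbs a semi-simple eigenvalue with respect to the stepsize. We study a similar eigenvalue with the method fixed and the network varying.

\subsection{Main contributions}
\textbf{Exact characterization.} Theorem~\ref{th1} gives a necessary and sufficient algebraic condition for the existence of a network-independent linear method. It applies to any finite family of local Jacobians.

\textbf{Impossibility for saddle point problems.} The condition fails for arbitrarily small differences between the coupling matrices. It also fails when the coupling is common and the curvatures differ by a scalar factor (Corollary~\ref{cor2}). In these cases, every finite-state linear method that works on well-connected undirected graphs is exponentially unstable on some directed ring.

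\textbf{Novel algorithm.} $\LAD$ avoids the obstruction with longer messages. Its stepsizes do not depend on the network, and its linear rate is proportional to $1-\lambda$ (Theorem~\ref{th2}).

\subsection{Notation and paper organization}
Bold letters denote vectors, $\rho(\cdot)$ is the spectral radius, and $\ii=\sqrt{-1}$. Norms are Euclidean or spectral unless stated otherwise. A \emph{network} is a doubly stochastic matrix $W=\{w_{ij}\}$ of any size with $\lambda<1$. The \emph{directed ring} has $w_{ii}=w_{i,i+1}=\frac12$, with indices modulo $n$. We write $\mb z=(\mb x,\mb y)\in\R^p$ and $F_i:=(\nabla_{\mb x}f_i,-\nabla_{\mb y}f_i)$, so the saddle point $\mb z^*$ solves $\sum_iF_i(\mb z^*)=\mb 0$.

Section~\ref{mot} gives examples and describes the methods. Section~\ref{main} states the results, Section~\ref{ana} proves them, and Section~\ref{conc} concludes.

\section{Motivation and Algorithm Description}\label{mot}
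\subsection{Some useful examples}
\textbf{Quadratic saddle point problems.} If $g_i$ and $h_i$ are quadratic with Hessians $Q_i$ and $R_i$, then
\begin{equation}\label{K}
F_i(\mb z)=K_i\mb z-\mb b_i,\qquad K_i=\begin{bmatrix}Q_i&P_i^\top\\-P_i&R_i\end{bmatrix}.
\end{equation}

\textbf{Quadratic minimization.} Suppose there is no coupling and each $K_i$ is positive definite. The iteration
\begin{equation}\label{zgs}
\mb z_i^0=K_i^{-1}\mb b_i,\qquad K_i(\mb z_i^{k+1}-\mb z_i^k)=-\alpha\Big(\mb z_i^k-\sum_jw_{ij}\mb z_j^k\Big)
\end{equation}
conserves $\sum_iK_i\mb z_i^k$. If $K_i\succeq2\alpha I$, it converges linearly to $\mb z^*$ on every network; see Section~\ref{suff}.

\textbf{Rotation on a ring.} Let $p_x=p_y=1$, $Q_i=R_i=1$, and $P_i=\sigma>0$. On the directed ring with $n\ge3$, \eqref{zgs} has the eigenvalue
\[
1-\alpha\,\frac{1-e^{2\pi\ii/n}}{2(1+\ii\sigma)}.
\]
If $\tan(\pi/n)<\sigma$, its real part exceeds one for every $\alpha>0$. The rotation of the descent ascent field amplifies a wave that travels around the ring. Here the failure is easy to repair, since the $K_i$ are equal and the nodes can average $K_i^{-1}\mb b_i$. We show that no linear repair exists once the couplings differ.

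\subsection{Algorithm development and description}
We first define the class of methods. Suppose node $i$ has a \emph{type} $a(i)\in\{1,\dots,r\}$ and $F_i(\mb z)=K_{a(i)}\mb z-\mb b_i$. From now on, Jacobians and their blocks are indexed by type.

\begin{definition}[Linear method]\label{lin}
In round $k$, node $i$ of type $a$ sends $\mb m_i^k\in\R^m$, receives $\ol{\mb m}_i^k=\sum_jw_{ij}\mb m_j^k$, and holds an estimate $\mb z_i^k$, where $m<\infty$ and
\[
\mb m_i^k=E_a^{(k)}\mb b_i+\sum_{l=1}^kT_a^{(l)}\ol{\mb m}_i^{k-l},\qquad
\mb z_i^k=G_a^{(k)}\mb b_i+\sum_{l=1}^kD_a^{(l)}\ol{\mb m}_i^{k-l}.
\]
The coefficients are arbitrary real matrices that do not depend on the network or on the $\mb b_j$. The method is \emph{finite-state} if it is given by a recursion
\[
\boldsymbol\xi_i^{k+1}=A_a\boldsymbol\xi_i^k+B_a\ol{\mb m}_i^k,\qquad \mb m_i^k=C_a\boldsymbol\xi_i^k,
\]
with a finite-dimensional state, where $\boldsymbol\xi_i^0$ is linear in $\mb b_i$ and $\mb z_i^k$ is linear in $\boldsymbol\xi_i^k$, through maps that depend only on $a$.
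\end{definition}

The coefficients may depend in any way on the whole list $K_1,\dots,K_r$. On quadratic problems, the class thus includes gradient tracking, primal-dual, extragradient, optimistic, momentum, proximal, and local Newton updates with fixed parameters. The variables $\mb x$ and $\mb y$ may be treated differently. Periodic schedules, such as several consensus rounds per gradient, are also included: use one copy of the state and message for each phase, and let each round move the data to the next copy. A fixed nonzero initial point is removed by subtracting the run with all $\mb b_i=\mb 0$.

We next describe the proposed method. A tracker with weights $I-c(I-W)$ carries disturbances around a directed ring at a speed proportional to $c$. It resonates with inputs that move at that speed. $\LAD$, given in Algorithm~\ref{algo}, spreads its input over many speeds, so that no single resonance dominates. Each node keeps $d$ auxiliary vectors, coupled through the symmetric tridiagonal $d\times d$ matrix $\Gamma$ with
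\[
8\Gamma_{11}=1-\beta^2,\quad 8\Gamma_{12}=\beta\sqrt{1-\beta^2},\quad 8\Gamma_{ll}=1+\beta^2,\quad 8\Gamma_{l,l+1}=\beta\qquad(l\ge2).
\]
The depth $d=\infty$ is allowed, because only the first $k+1$ message vectors can be nonzero in round $k$.

\begin{algorithm}[h]
\caption{$\LAD$ at each node $i$}\label{algo}
\begin{algorithmic}[1]
\Require $\mb z_i^0\in\R^p$, $\alpha>0$, $\beta\in(0,1)$, depth $d$, and $\mb v_{i,l}^0=\mb 0$ for $1\le l\le d$
\For{$k=0,1,2,\dots$}
\State $\mb z_i^{k+1}\gets\mb z_i^k-\alpha F_i(\mb z_i^k)+\mb v_{i,1}^k$
\State $\mb m_{i,1}^k\gets\mb z_i^{k+1}$, and $\mb m_{i,l}^k\gets\mb v_{i,l}^k$ for $l\ge2$
\State $\mb v_{i,l}^{k+1}\gets\mb v_{i,l}^k-\sum_{l'}\Gamma_{ll'}\big(\mb m_{i,l'}^k-\sum_jw_{ij}\mb m_{j,l'}^k\big)$ for all $l$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main results}\label{main}
Let $K_1,\dots,K_r$ be any real $p\times p$ matrices, and put
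\[
K(\mb t):=\sum_{a=1}^rt_aK_a,\qquad\chi(\mb t):=\det K(\mb t).
\]
The \emph{composition} of an instance is the point $\mb t$ of the probability simplex whose entries are the fractions of nodes of each type. Then $\mb z^*=K(\mb t)^{-1}\ol{\mb b}$, where $\ol{\mb b}=\frac1n\sum_i\mb b_i$. The following two assumptions are used separately.

\begin{assump}[Quadratic family]\label{as1}
The composition lies in a given nonempty, relatively open subset $\Omega$ of the simplex on which $\chi\ne0$. The vectors $\mb b_i$ are arbitrary.
\end{assump}

\begin{assump}[Smoothness and convexity]\label{as2}
Each $g_i$ and $h_i$ is differentiable and $\mu$-strongly convex, and each $F_i$ is $L$-Lipschitz. We put $\kappa:=L/\mu$.
\end{assump}

\begin{definition}[Exactness and stability]
A linear method is \emph{exact} on $W$ if all $\mb z_i^k$ converge linearly to $\mb z^*$ for every instance on $W$ that satisfies Assumption~\ref{as1}. The rate may depend on $W$ and on the instance. The method is \emph{network-independent} if it is exact on every network. A finite-state method is \emph{stable} on $W$ if its global iteration matrix has spectral radius at most one for every assignment of types.
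\end{definition}

\subsection{Results for linear methods}
\begin{theorem}\label{th1}
Under Assumption~\ref{as1}, the following are equivalent.
\begin{enumerate}[(i)]
\item A network-independent linear method exists.
\item Some finite-state method is exact on every symmetric network with $\lambda\le3/4$ and stable on every directed ring.
\item There are real symmetric positive definite matrices $M_1,\dots,M_r$, of a common size, such that the polynomial $\chi(\mb t)$ divides $\det\big(\sum_at_aM_a\big)$.
\item Some finite-state method is exact and stable on every network.
\end{enumerate}
\end{theorem}

\begin{cor}[Explicit tests]\label{cor1}
If a network-independent linear method exists, then $\chi$ has no zero on the closed simplex and no complex zero with $\re t_a>0$ for all $a$. For $r\le3$ the converse holds. For $r=2$, such a method exists if and only if $K_1$ is invertible and all eigenvalues of $K_1^{-1}K_2$ are real and positive.
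\end{cor}

\begin{cor}[Problem $\mb P$]\label{cor2}
Consider two types of the form~\eqref{K}, under Assumption~\ref{as1}. No network-independent linear method exists in any of these cases:
\begin{enumerate}[(a)]
\item $Q_1=Q_2\succ0$, $R_1=R_2\succ0$, and $P_1\ne P_2$;
\item $P_1=P_2\ne0$, $Q_1\succ0$, $R_1\succ0$, and $(Q_2,R_2)=c\,(Q_1,R_1)$ with $0<c\ne1$;
\item $Q_1=Q_2=0$, $R_1=R_2=I$, $p_x=1$, and $P_1,P_2$ are linearly independent;
\item $K_1$ or $K_2$ is singular.
\end{enumerate}
In contrast, such a method exists for any number of types that share $P$ and $R\succ0$ and satisfy $Q_a+P^\top R^{-1}P\succ0$.
\end{cor}

We discuss these statements in the remarks below.

\begin{rmk}[Small heterogeneity suffices]
Case (a) includes $f_i=\frac12x^2\pm\sigma xy-\frac12y^2$, plus linear terms, for every $\sigma>0$. The designer may know $\sigma$. Since $\Omega$ may be arbitrarily small, the designer may also know the average coupling to any fixed accuracy. Case (d) shows that local strong convexity is needed even for convex minimization.
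\end{rmk}

\begin{rmk}[Consensus on the coupling matrices]
On quadratic problems $\GDAl$ is a linear method, and so is $\GDA$ in case (b), where its matrix consensus is idle. Hence no choice of stepsizes makes either converge on all networks. In case (a), the nodes can succeed on every network by averaging the $P_i$ and $\mb b_i$ and solving locally. Exchanging the matrices thus achieves something that no linear method can.
\end{rmk}

\begin{rmk}[Scope]
The obstruction extends to a nonlinear time-invariant method with finite messages that stays at rest when $\mb b=\mb 0$, at a state independent of the network, and is differentiable there. Indeed, if on each network $\|\mb z_i^k-\mb z^*\|\le C\eta^k\|\mb b\|$ for small $\mb b$, with $\eta<1$, then its derivative at $\mb b=\mb 0$ is a network-independent linear method. We make no impossibility claim for methods that estimate the network or follow aperiodic schedules.
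\end{rmk}

\subsection{Convergence results for $\LAD$}
\begin{theorem}\label{th2}
Consider Problem $\mb P$ under Assumption~\ref{as2}, with $\alpha=\mu/L^2$ and $\beta=1-1/(8\kappa^2)$. Suppose that one of the following holds:
\[
\text{(a) } d=\infty;\qquad \text{(b) } d\ge\frac{256\kappa^4\log(16\kappa^2)}{\sqrt{1-\lambda}};\qquad \text{(c) } d=1\text{ and }W=W^\top.
\]
Put $\eta:=1-(1-\lambda)/(2048\kappa^4)$. Then the stacked iterates of $\LAD$ satisfy
\[
\|\mb z^k-\mb 1\otimes\mb z^*\|\le8\kappa^2\eta^k\bigg(\|\mb z^0-\mb 1\otimes\mb z^*\|+\frac{\alpha}{3(1-\eta)}\Big(\sum_i\|F_i(\mb z^*)\|^2\Big)^{1/2}\bigg).
\]
\end{theorem}

\begin{rmk}[Network-independence]
With $d=\infty$, the method uses no information about the network. On quadratic problems it meets Definition~\ref{lin} except for $m<\infty$, and it solves cases (a) and (b) of Corollary~\ref{cor2}. With $d=1$, it solves them on all undirected networks. Both finite messages and directed links are therefore essential to the impossibility.
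\end{rmk}

\begin{rmk}[Communication complexity]
The messages are long, and we have not optimized the dependence on $\kappa$. Assumption~\ref{as2} is also stronger than the assumptions of~\cite{QK}, which require convexity only of the averages.
\end{rmk}

\section{Convergence analysis}\label{ana}
The main step is to derive (iii) from (i) or (ii). Directed cycles force the node transfer matrices to be contractions in a common norm. At low frequency, their undamped parts then generate isometries, which yields Hermitian matrices $M_a$. Exactness on a family of undirected networks ties the $M_a$ to $\chi$.

\subsection{Necessity of the determinantal condition}
Put $T_a(\zeta)=\sum_lT_a^{(l)}\zeta^l$, and define $D_a,E_a,G_a$ likewise. Let $\mc T,\mc D,\mc E,\mc G$ be the corresponding block diagonal matrices over the nodes. With weights $S$ and $\mc S=S\otimes I$, Definition~\ref{lin} gives the identity of formal power series
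\begin{equation}\label{tf}
\sum_k\mb z^k\zeta^k=\big[\mc G+\mc D\mc S(I-\mc T\mc S)^{-1}\mc E\big]\mb b.
\end{equation}
For a word $u=a_1\cdots a_\ell$ in the types, write $T_u=T_{a_1}\cdots T_{a_\ell}$ and $|u|=\ell$.

\textbf{Cluster networks.} Fix a rational $\mb t^\circ\in\Omega$ with positive entries. Let $\Lambda$ be the Laplacian of the star on $\{0,\dots,r\}$ in which the edge $\{0,a\}$ has weight $t_a^\circ$. Thus $\Lambda_{00}=1$ and $\Lambda_{aa}=t_a^\circ$. Let $\mc B$ be the set of real $\mb q=(q_0,\dots,q_r)$ such that $\Lambda_{aa}<q_a<2\Lambda_{aa}$ for all $a$, and such that the vector $(q_0t_a^\circ+q_a)_{a=1}^r$, normalized to sum to one, lies in $\Omega$. This set is open and contains $(\frac32\Lambda_{aa})_a$. For $\mb q\in\mc B$, the matrix
\[
S_{\mb q}:=I-\diag(\mb q)^{-1}\Lambda
\]
is stochastic and primitive. The normalized Laplacian of a weighted star has a simple zero eigenvalue, and its other eigenvalues lie in $\{1,2\}$. By the min-max principle, the second largest eigenvalue of $S_{\mb q}$ is at most $\frac12$.

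For rational $\mb q\in\mc B$, form clusters of $Nq_a$ nodes, with $N$ sufficiently divisible. Cluster $a\ge1$ contains only type $a$, and cluster $0$ has composition $\mb t^\circ$. A node of cluster $a$ gives weight $[S_{\mb q}]_{ab}/(Nq_b)$ to each node of cluster $b$. This defines a symmetric network $\ol S_{\mb q}$ with composition in $\Omega$. The network $\frac12(I+\ol S_{\mb q})$ has $\lambda\le\frac34$.

\begin{lem}\label{lem1}
Suppose that (i) or (ii) holds. Then there are matrix functions $T_a,D_a,E_a,G_a$, meromorphic on a disc of radius greater than one, with two properties.
\begin{enumerate}[(a)]
\item For $S=\ol S_{\mb q}$ and every $\mb b$, the right side of~\eqref{tf} generates a sequence that converges to $\mb 1\otimes\mb z^*$.
\item $\rho(T_u(\zeta))\le|\zeta|^{|u|}$ for every nonempty word $u$ and every $|\zeta|\le1$ away from the poles.
\end{enumerate}
\end{lem}
The proof is in Appendix~\ref{appA}. We work with these functions, still write $m$ for the size of $T_a$, and use the variable $s$ with $\zeta=e^{-s}$. Empty determinants equal one. Define
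\[
T_0:=\sum_{a=1}^rt_a^\circ T_a,\qquad X_{\mb q}:=\diag(T_0,\dots,T_r)(S_{\mb q}\otimes I).
\]

We use the Berger--Wang and Rota--Strang theorems~\cite{BW,Els,RS} in the following form. Suppose that, for all $\ell$, every product of $\ell$ matrices from a finite complex family has spectral radius at most $\gamma^\ell$. Then, for every $\epsilon>0$, some vector norm gives all members of the family operator norm at most $\gamma+\epsilon$. Apply this to $\{T_a(s)\}$. Use convexity for $T_0$ and the maximum of the block norms for $X_{\mb q}$, and let $\epsilon\to0$. We obtain
\begin{equation}\label{rad}
\rho(X(s))\le e^{-\re s}\quad\text{for small $s$ with }\re s>0,\qquad X\in\{T_0,\dots,T_r,X_{\mb q}\}.
\end{equation}

\begin{lem}\label{lem2}
Let $X(s)$ be meromorphic near zero and satisfy~\eqref{rad}. Then its characteristic polynomial is holomorphic at zero. Every eigenvalue that tends to one as $s\to0$ has the form $1-\tau s+o(s)$, with real $\tau\ge1$.
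\end{lem}
\begin{proof}
The coefficients of the characteristic polynomial are meromorphic and bounded on a half-disc, so they have no pole at zero. The eigenvalues thus have Puiseux expansions, and by~\eqref{rad} none is identically one. Let $1-\tau s^\gamma+o(|s|^\gamma)$ be one of them, with $\tau\ne0$ and rational $\gamma>0$. All its determinations are eigenvalues. Hence
\[
\re(\tau e^{\ii\gamma\phi})\ge0\qquad\text{for all }\phi\in(-\tfrac\pi2,\tfrac\pi2)+2\pi\mathbb Z.
\]
If $\gamma$ is not an integer, the values at $\phi+2\pi j$ sum to zero over a period in $j$. They must then all vanish, for an interval of $\phi$, which is impossible. So $\gamma$ is an integer, and an arc of angle $\gamma\pi$ lies in the closed right half-plane. This forces $\gamma=1$ and $\tau>0$. Taking $s$ real in~\eqref{rad} gives $\tau\ge1$.
\end{proof}

\textbf{The low-frequency limit.} Let $\theta\downarrow0$ along a sequence; we pass to subsequences freely. Choose norms $\|\cdot\|_\theta$ on $\C^m$ with $\|T_a(\ii\theta)\|_\theta\le1+\theta^2$ for $0\le a\le r$. For each $\theta$, change basis so that this norm is within a factor depending only on $m$ of the Euclidean norm. An Auerbach basis does this. Call the resulting matrices $T_a^\theta$. By compactness, the norms converge uniformly on the Euclidean unit sphere to a norm $\|\cdot\|_*$, and
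\[
T_a^\theta\to U_a,\qquad\|U_a\|_*\le1,\qquad U_0=\sum_{a=1}^rt_a^\circ U_a.
\]
The spectral projector of $U_a$ at one is $\Pi_a=\lim_N\frac1N\sum_{k<N}U_a^k$. It satisfies $\|\Pi_a\|_*\le1$ and $U_a\Pi_a=\Pi_aU_a=\Pi_a$. Let $\mc V_a$ be its range, $\nu_a=\dim\mc V_a$, and $\nu=\nu_0$. Let $\Pi_a^\theta$ be the spectral projector of $T_a^\theta$ for the eigenvalues that tend to one. Then $\Pi_a^\theta\to\Pi_a$.

\begin{lem}\label{lem3}
Along a subsequence, the following hold for $0\le a\le r$.
\begin{enumerate}[(a)]
\item The matrix $(I-T_a^\theta)\Pi_a^\theta/(\ii\theta)$ has a limit $N_a=\Pi_aN_a\Pi_a$.
\item $\Pi_0U_u\Pi_0=\Pi_0$ for every word $u$ in $\{0,\dots,r\}$, and $\Pi_0\Pi_a\Pi_0=\Pi_0$.
\item The operators $M_a:=\Pi_0N_a|_{\mc V_0}$ are Hermitian and positive definite for one common inner product on $\mc V_0$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Put $Z^\theta=(I-T_a^\theta)\Pi_a^\theta$ and $\epsilon=\|Z^\theta\|_*$, so $\epsilon\to0$. Suppose $\epsilon/\theta\to\infty$ along a subsequence. By Lemma~\ref{lem2}, the eigenvalues of $Z^\theta$ are $O(\theta)$. A limit $Z=Z\Pi_a$ of $Z^\theta/\epsilon$ is therefore nilpotent and nonzero. For $x\ge0$, take $k=\lfloor x/\epsilon\rfloor$ in
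\begin{equation}\label{pow}
\|(I-Z^\theta)^k\Pi_a^\theta\|_\theta=\|(T_a^\theta)^k\Pi_a^\theta\|_\theta\le(1+\theta^2)^k\|\Pi_a^\theta\|_\theta.
\end{equation}
In the limit, $\|e^{-xZ}\Pi_a\|_*\le1$. But $e^{-xZ}\Pi_a$ is a nonconstant polynomial in $x$, a contradiction. Thus $Z^\theta/\theta$ is bounded, and (a) follows.

(b) Expand $U_0^k$. This writes the identity on $\mc V_0$ as a convex combination, with positive weights, of the contractions $\Pi_0U_u|_{\mc V_0}$, where $u\in\{1,\dots,r\}^k$. Comparing traces shows that all eigenvalues of each contraction equal one. A power-bounded matrix with this spectrum is the identity. The remaining claims follow by linearity and by averaging powers of $U_a$.

(c) By Lemma~\ref{lem2}, the eigenvalues of $N_a$ on $\mc V_a$ are real and at least one. Taking $k=\lfloor x/\theta\rfloor$ in~\eqref{pow} shows that $e^{-\ii xN_a}$ is a contraction on $\mc V_a$ for $x\ge0$. Its determinant has modulus one, so it preserves volume and maps the unit ball onto itself. Hence $e^{\ii xN_a}$ is an isometry of $\mc V_a$ for all real $x$, and $N_a$ is diagonalizable. On $\mc V_a$, for $y>0$,
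\[
e^{-y(N_a-I)}=\int_\R e^{\ii x(N_a-I)}\frac{y\,dx}{\pi(x^2+y^2)}.
\]
It follows that $\|e^{-wN_a}\Pi_a\|_*\le e^{-\re w}$ whenever $\re w\ge0$.

By (b), $\Pi_0e^{-wN_a}\Pi_a|_{\mc V_0}=I-wM_a+O(w^2)$. Replace $w$ by $w/k$, raise to the power $k$, and let $k\to\infty$. This gives $\|e^{-wM_a}\|_*\le e^{-\re w}$ on $\mc V_0$. So all $e^{\ii xM_a}$ lie in the isometry group of $\mc V_0$. That group is compact and preserves an inner product, in which every $M_a$ is Hermitian. Taking $w>0$ gives $M_a\succeq I$.
\end{proof}

We next show that the $M_a$ govern the cluster networks. For $\mb q\in\C^{r+1}$, put
\[
\mc Z(\mb q,s):=\diag\big(q_a(I-T_a)\big)_{a=0}^r+\diag(T_a)_{a=0}^r\,(\Lambda\otimes I),\qquad\Delta(\mb q,s):=\det\mc Z(\mb q,s).
\]
Then $\Delta$ is a polynomial in $\mb q$ with coefficients meromorphic in $s$. For $\mb q\in\mc B$, we have $\mc Z=(\diag(\mb q)\otimes I)(I-X_{\mb q})$.

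\begin{lem}\label{lem4}
We have $\Delta(\mb q,s)=s^\nu\Delta_\nu(\mb q)+O(s^{\nu+1})$ for a polynomial $\Delta_\nu$. Its homogeneous part of highest degree is
\begin{equation}\label{top}
c\prod_{a=0}^rq_a^{m-\nu_a}\cdot\det\Big(\sum_{a=0}^rq_aM_a\Big),\qquad c\ne0.
\end{equation}
\end{lem}
\begin{proof}
Fix $\mb q\in\mc B$. In the chosen bases, $X_{\mb q}(\ii\theta)$ tends to $X=\diag(U_a)(S_{\mb q}\otimes I)$, a contraction in the maximum of the block norms. By Lemma~\ref{lem3}(b),
\[
\Pi_0[X^k]_{00}\Pi_0=[S_{\mb q}^k]_{00}\,\Pi_0\ \longrightarrow\ \frac{q_0}{\sum_aq_a}\Pi_0.
\]
The spectral projector of $X$ at one therefore has rank at least $\nu$. So at least $\nu$ eigenvalues of $X_{\mb q}(s)$ tend to one, and Lemma~\ref{lem2} gives $\Delta=O(s^\nu)$. Since $\mc B$ is open, all lower Laurent coefficients vanish identically in $\mb q$.

Now fix any $\mb q$ and consider $\mc Z(\mb q/(\ii\theta),\ii\theta)$ in the chosen bases. Multiply block row $a$ by $\Pi_a^\theta+\ii\theta(I-\Pi_a^\theta)$. This multiplies the determinant by $(\ii\theta)^\sigma$, where $\sigma=\sum_{a=0}^r(m-\nu_a)$. The $(a,b)$ block of the result tends to
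\[
\delta_{ab}\,q_a\big[N_a+(I-U_a)(I-\Pi_a)\big]+\Lambda_{ab}\Pi_a.
\]
This matrix is block triangular for the splitting into $\bigoplus_a\mc V_a$ and $\bigoplus_a\ker\Pi_a$. The determinant on the second summand is a nonzero multiple of $\prod_aq_a^{m-\nu_a}$. On the first summand, for small $\mb q$, eliminating the leaves of the star gives
\[
\prod_{a=1}^r\det\nolimits_{\mc V_a}(t_a^\circ I+q_aN_a)\cdot\det\nolimits_{\mc V_0}\Big(q_0N_0+I-\sum_{a=1}^r(t_a^\circ)^2\,\Pi_0(t_a^\circ I+q_aN_a)^{-1}\Pi_a\Big).
\]
By Lemma~\ref{lem3}(b), the last matrix is $\sum_{a=0}^rq_aM_a+O(\|\mb q\|^2)$. Thus $(\ii\theta)^\sigma\Delta(\mb q/(\ii\theta),\ii\theta)$ tends to a polynomial whose part of degree $\sigma+\nu$ is~\eqref{top}.

The degrees are bounded, so the convergence holds coefficient by coefficient. Let $\Delta^{[j]}$ be the part of $\Delta$ of degree $j$ in $\mb q$. Then $s^{\sigma-j}\Delta^{[j]}(\mb q,s)$ converges along $s=\ii\theta$. Being meromorphic, it is holomorphic at zero. Hence $\Delta^{[j]}=O(s^{\nu+1})$ for $j>\sigma+\nu$, and the coefficient of $s^\nu$ in $\Delta^{[\sigma+\nu]}$ is~\eqref{top}.
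\end{proof}

\subsubsection{Proof of Theorem~\ref{th1}: (i) or (ii) implies (iii)}
Take a rational $\mb q\in\mc B$. Give each node of cluster $1$ the same vector $\mb b\in\R^p$, and all other nodes the zero vector. Then
\[
\mb z^*=q_1K_{\mb q}^{-1}\mb b,\qquad K_{\mb q}:=q_0K(\mb t^\circ)+\sum_{a=1}^rq_aK_a.
\]
All nodes of a cluster receive the same messages. The generating functions $\widehat{\mb m}=(\widehat{\mb m}_0,\dots,\widehat{\mb m}_r)$ of the cluster means of the sent messages therefore satisfy $\mc Z\widehat{\mb m}=q_1\mb e_1\otimes E_1\mb b$. Here $\mb e_1$ selects cluster $1$. A node of that cluster has output
\[
G_1\mb b+D_1\big(\widehat{\mb m}_1-t_1^\circ q_1^{-1}(\widehat{\mb m}_1-\widehat{\mb m}_0)\big)=\frac{Y(\mb q,s)\,\mb b}{(1-e^{-s})\,\Delta(\mb q,s)}.
\]
By Cramer's rule, the matrix $Y$ so defined is polynomial in $\mb q$ and meromorphic in $s$. Lemma~\ref{lem1}(a) and Abel's theorem give $Y/\Delta\to q_1K_{\mb q}^{-1}$ as $s\downarrow0$. Let $Y_\nu(\mb q)$ be the coefficient of $s^\nu$ in $Y$. By Lemma~\ref{lem4},
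\[
K_{\mb q}Y_\nu(\mb q)=q_1\Delta_\nu(\mb q)I.
\]
This holds at all rational points of an open set, so it is a polynomial identity.

Take determinants and then parts of highest degree. The homogeneous polynomial $\det K_{\mb q}$ divides a monomial times $\det(\sum_{a=0}^rq_aM_a)^p$. No variable $q_a$ divides $\det K_{\mb q}$, because $\chi\not\equiv0$ and $\mb q\mapsto(q_0t_b^\circ+q_b)_{b=1}^r$ maps each coordinate hyperplane onto $\C^r$. The monomial can thus be dropped. Setting $q_0=0$ shows that $\chi(\mb t)$ divides $\det(\sum_{a=1}^rt_aM_a)^p$.

Finally, write the $M_a$ in an orthonormal basis for the inner product of Lemma~\ref{lem3}(c). Replace each $M_a=M_a'+\ii M_a''$ by a direct sum of $p$ copies of
$\left[\begin{smallmatrix}M_a'&-M_a''\\M_a''&M_a'\end{smallmatrix}\right]$.
These matrices are real, symmetric, and positive definite. The determinant of their pencil is a multiple of $\det(\sum_at_aM_a)^p$, which proves (iii). \qed

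\subsection{Sufficiency and consequences}\label{suff}
\subsubsection{Proof of Theorem~\ref{th1}: the remaining implications}
Clearly (iv) implies (i) and (ii). To derive (iv) from (iii), we connect copies of~\eqref{zgs} in series.

Let $M_a\succeq2I$ be symmetric and put $M(\mb t)=\sum_at_aM_a$. Given local inputs $\mb c_i^k$ that converge linearly to $\mb c_i$, consider the block
\begin{equation}\label{block}
\mb m_i^k=M_{a(i)}^{-1}(\mb c_i^k+\mb v_i^k),\qquad\mb v_i^{k+1}=\mb v_i^k-\mb m_i^k+\ol{\mb m}_i^k,\qquad\mb v_i^0=\mb 0.
\end{equation}
Its iteration matrix is $I-\mc L\mc M^{-1}$, where $\mc L=(I-W)\otimes I$ and $\mc M=\diag(M_{a(i)})$. This matrix preserves the subspace $\sum_i\mb v_i=\mb 0$ and acts as the identity on the quotient. Since $\|W\|\le1$, we have $\|\mc L\mb m\|^2\le2\mb m^\top\mc L\mb m$. Hence, for $\mb m=\mc M^{-1}\mb v$ and $\mb v^+=\mb v-\mc L\mb m$,
\[
\mb v^\top\mc M^{-1}\mb v-(\mb v^+)^\top\mc M^{-1}\mb v^+\ \ge\ \mb m^\top\mc L\mb m=\frac12\sum_{i,j}w_{ij}\|\mb m_i-\mb m_j\|^2.
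\]
The right side vanishes only if all $\mb m_i$ agree, which on the zero-sum subspace forces $\mb v=\mb 0$. So the block is stable and converges linearly. In the limit, the $\mb m_i$ agree and $\sum_iM_{a(i)}\mb m_i=\sum_i\mb c_i$. Thus $\mb m_i^k\to M(\mb t)^{-1}\frac1n\sum_j\mb c_j$. By rescaling, any positive definite $M_a$ may be used.

With $M_a=I$, the block averages, so every node obtains $\ol{\mb b}$. Now suppose that all nodes hold sequences converging linearly to a common scalar $c$. Two operations are available.
\begin{itemize}
\item To obtain $t_ac$, nodes of type $a$ feed their sequences to an averaging block, and the others feed zero.
\item To obtain $c/\det M(\mb t)$, let $M^{[j]}$ denote the leading $j\times j$ submatrix. A block with matrices $M_a^{[j]}$ and input $c\,\mb e_j$ returns $c\det M^{[j-1]}(\mb t)/\det M^{[j]}(\mb t)$ in coordinate $j$. Chain these blocks over $j$.
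\end{itemize}
By (iii), $\det M(\mb t)=\psi(\mb t)\chi(\mb t)$ for a real polynomial $\psi$. Therefore
\[
\mb z^*=\frac{\psi(\mb t)\operatorname{adj}K(\mb t)\,\ol{\mb b}}{\det M(\mb t)}
\]
is obtained from finitely many such operations and fixed linear combinations. Run all blocks simultaneously, keeping $\mb b_i$ in the state. The resulting finite-state method is exact on every network. It is stable because its iteration matrix is block triangular with stable diagonal blocks. \qed

\subsubsection{Proof of Corollary~\ref{cor1}}
Under (iii), $M(\mb t)$ has a positive definite Hermitian part at each of the stated points, so $\chi(\mb t)\ne0$.

The case $r=1$ is immediate. For $r=2$, both (iii) and the stated nonvanishing are equivalent to $\chi$ being a nonzero constant times $\prod_j(t_1+\sigma_jt_2)$ with all $\sigma_j>0$. For (iii), take $M_1=I$ and $M_2=\diag(\sigma_j)$. The $\sigma_j$ are the eigenvalues of $K_1^{-1}K_2$.

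For $r=3$, nonvanishing and homogeneity imply that $\tau\mapsto\chi(\mb t+\tau\mb 1)$ has only real roots for every real $\mb t$. By the Helton--Vinnikov theorem~\cite{HV,LPR}, a real ternary form with this property and $\chi(\mb 1)\ne0$ equals $\chi(\mb 1)\det M(\mb t)$, with real symmetric $M_a$ and $M(\mb 1)=I$. Since $\chi$ has no zero on the simplex, $M(\mb t)$ stays positive definite there, including at the vertices. \qed

\subsubsection{Proof of Corollary~\ref{cor2}}
Case (d) follows from Corollary~\ref{cor1}. In the other cases, it suffices to find a nonreal root of $\chi(1-x,x)$. Put $P(x)=(1-x)P_1+xP_2$. In cases (a) and (c),
\[
\chi(1-x,x)=\det R_1\,\det\big(Q_1+P(x)^\top R_1^{-1}P(x)\big).
\]
This polynomial is positive and unbounded on the real line, so it has a nonreal root. In case (b), $K(1-x,x)=(1+(c-1)x)\Sigma+\Xi$, where $\Sigma\succ0$ and $\Xi\ne0$ is skew-symmetric. The matrix $\Sigma^{-1}\Xi$ has a nonzero imaginary eigenvalue, which again gives a nonreal root.

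For the last claim, take $M_a=\diag(R,\,Q_a+P^\top R^{-1}P)$. A Schur complement gives $\chi(\mb t)=\det M(\mb t)$. \qed

\subsection{Convergence of $\LAD$}
Put $c_1=(1-\beta)^2/8$ and $c_2=(1+\beta)^2/8\le\frac12$, so that $1-\eta=c_1(1-\lambda)/4$.

\begin{lem}\label{lem5}
For finite $d$, the spectrum of $\Gamma$ lies in $[c_1,c_2]$. For $c\in\C\setminus[c_1,c_2]$, write $8c=1+\beta^2+\beta(\varrho+\varrho^{-1})$ with $0<|\varrho|<1$, and put $\phi=(\varrho+\beta)/(1+\beta\varrho)$. Then $|\phi|<1$ and
\[
c\,\mb e_1^\top(cI-\Gamma)^{-1}\mb e_1=\frac\phi\beta\cdot\frac{1-\varrho^{2d}}{1-\phi^2\varrho^{2d}}.
\]
\end{lem}
The calculation is in Appendix~\ref{appB}. Let $\mb u_i^k=\mb z_i^k-\alpha F_i(\mb z_i^k)$. Algorithm~\ref{algo} maps the sequence $(\mb u^k)$ to $(\mb z^{k+1})$ by a causal convolution. Its transfer function is $\mc F(\zeta,W)\otimes I$, where
\[
\mc F(\zeta,w):=(1-\zeta)\,\mb e_1^\top\big((1-\zeta)I+\zeta(1-w)\Gamma\big)^{-1}\mb e_1.
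\]

\begin{lem}\label{lem6}
In cases (b) and (c) of Theorem~\ref{th2}, with $d$ finite, $\mc F(\zeta,W)$ is holomorphic and has norm at most $\beta^{-2}$ on $|\zeta|\le1/\eta$.
\end{lem}
\begin{proof}
On the span of $\mb 1$, the transfer function equals one. On the orthogonal complement, $W$ has norm $\lambda$. By von Neumann's inequality~\cite{vN}, a rational function of this restriction, without poles in $|w|\le\lambda$, has norm at most its supremum on that disc. In case (c), real $w$ suffice by symmetry.

In case (b), let $\zeta\ne0$. Then $\mc F(\zeta,w)$ is the expression in Lemma~\ref{lem5} at $c=(1-1/\zeta)/(1-w)$. For $c'\in[c_1,c_2]$,
\[
|1-c'(1-w)|=\sqrt{1-c'(1-|w|^2)-c'(1-c')|1-w|^2}\le1-\frac{c_1}2(1-\lambda)-\frac{c_1}4|1-w|^2.
\]
Since $|1/\zeta|\ge\eta$, it follows that
\[
|c-c'|\ge\frac{\eta-|1-c'(1-w)|}{|1-w|}\ge\frac{c_1}4\cdot\frac{1-\lambda+|1-w|^2}{|1-w|}\ge\frac{c_1}2\sqrt{1-\lambda}.
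\]
In particular, there is no pole. Write $|\varrho|=e^{-y}$. Replacing $\varrho$ by $\varrho/|\varrho|$ gives a point $c'\in[c_1,c_2]$ with $|c-c'|\le\frac14\sinh y$. Hence $\sinh y\ge2c_1\sqrt{1-\lambda}$, and so $y\ge c_1\sqrt{1-\lambda}$. The choice of $d$ gives $|\varrho|^{2d}\le(1-\beta)/2$. Thus
\[
|\mc F|\le\frac1\beta\cdot\frac{1+|\varrho|^{2d}}{1-|\varrho|^{2d}}\le\beta^{-2}.
\]

In case (c), $\mc F=(1-\zeta)/(1-\gamma\zeta)$ with $\gamma=1-\Gamma_{11}(1-w)$. Here $4(1-\eta)\le1-\gamma\le1-\beta$. The image of $|\zeta|\le1/\eta$ is a disc with real center, so the largest modulus occurs at $\zeta=\pm1/\eta$. The two moduli are $(1-\eta)/(\eta-\gamma)\le\frac13$ and $(1+\eta)/(\eta+\gamma)\le1/\beta$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th2}}
First let $d$ be finite. Each $F_i$ is $\mu$-strongly monotone. So $\mb z\mapsto\mb z-\alpha F_i(\mb z)$ has Lipschitz constant at most $\sqrt{1-\kappa^{-2}}\le\beta^4$.

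Put $\mb u_i^*=\mb z^*-\alpha F_i(\mb z^*)$; these vectors average to $\mb z^*$. The response at step $k$ to the constant input $\mb u^*$ is a convex combination of the vectors $((I-c(I-W))^k\otimes I)\mb u^*$, over the eigenvalues $c$ of $\Gamma$. Its difference $\mb r^k$ from $\mb 1\otimes\mb z^*$ therefore satisfies
\[
\|\mb r^k\|\le\big(1-4(1-\eta)\big)^k\alpha H,\qquad H:=\Big(\sum_i\|F_i(\mb z^*)\|^2\Big)^{1/2}.
\]
Define $\mc N_N=(\sum_{k\le N}\eta^{-2k}\|\mb z^k-\mb 1\otimes\mb z^*\|^2)^{1/2}$. By causality, Parseval's identity, and Lemma~\ref{lem6}, the convolution has gain at most $\beta^{-2}$ in this weighted norm. Split its input as $\mb u^*+(\mb u^k-\mb u^*)$. Since $\eta\ge\beta$,
\[
\mc N_N\le\mc N_0+\frac{\beta^{-2}\beta^4}{\eta}\mc N_N+\sum_{k\ge0}\eta^{-k-1}\|\mb r^k\|\le\mc N_0+\beta\mc N_N+\frac{\alpha H}{3(1-\eta)}.
\]
Rearranging proves the bound, with constants independent of $d$. For $d=\infty$, the first $k$ iterations coincide with those of every finite depth $d\ge k+2$, so the same bound holds. \qed

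\section{Conclusion}\label{conc}
In this paper, we characterized the families of affine problems that one time-invariant linear method can solve at a linear rate on all weight-balanced directed networks. Minimization with strongly convex local costs meets the condition, while saddle point problems that differ only in their coupling do not. For the latter, a linear method with finite messages must depend on the network. $\LAD$ shows that this dependence can be confined to the message length, and removed if messages may grow. We do not know how slowly the length can grow while keeping the rate of Theorem~\ref{th2}, or whether aperiodic linear methods with bounded messages face the same obstruction.

\appendices
\section{Proof of Lemma~\ref{lem1}}\label{appA}
We use the formula $\rho(X)=\limsup_k|\tr X^k|^{1/k}$. For (b), it is enough to prove two weaker facts:
\begin{itemize}
\item $\rho(T_u(\zeta))\le1$ on the open unit disc, outside a finite set;
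\item $\tr T_u$ has order at least $|u|-c_0$ at zero, with $c_0$ independent of $u$.
\end{itemize}
Indeed, $\tr T_u^k$ is then holomorphic and bounded by $m$ on the disc. Schwarz's lemma gives $|\tr T_u^k(\zeta)|\le m|\zeta|^{k|u|-c_0}$ for large $k$. Letting $k\to\infty$ proves (b) inside the disc, and continuity extends it to the circle.

\textbf{Under condition (ii).} Replace $A_a$ by $A_a+\frac12B_aC_a$ and $B_a$ by $\frac12B_a$. The new method with weights $S$ is the old method with weights $\frac12(I+S)$, which proves (a). Its transfer functions are rational, and $T_a=\zeta C_a(I-\zeta A_a)^{-1}B_a$ vanishes at zero.

For $u=a_1\cdots a_\ell$, let $\mc A_u(\omega)$ be the iteration matrix of the new method on the following cycle. Node $j$ has type $a_j$ and listens to node $j+1$ with weight one, except that node $\ell$ listens to node $1$ with weight $\omega$. If $\omega^N=1$, this is the iteration matrix of the original method on the directed ring with types $u^N$, restricted to states with $\boldsymbol\xi_{j+\ell}=\omega\boldsymbol\xi_j$. Hence $\rho(\mc A_u(\omega))\le1$ at roots of unity, and by continuity on the unit circle. The maximum principle, applied to $\tr\mc A_u(\omega)^k$, extends this to $|\omega|\le1$.

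Taking $\omega=0$ gives $\rho(A_a)\le1$, so $T_a$ is holomorphic in the open disc. Finally,
\[
\det(I-\zeta\mc A_u(\omega))=\det(I-\omega T_u(\zeta))\prod_j\det(I-\zeta A_{a_j}).
\]
The left side is nonzero for $|\zeta|<1$ and $|\omega|\le1$. Therefore $\rho(T_u(\zeta))\le1$.

\textbf{Under condition (i).} Property (a) holds for the formal series of the method. Only the estimates are assumed to converge, so we must remove the part of the messages that never affects them.

\emph{Step 1: test matrices.} Call a complex matrix $S$ a test matrix if its entries have arguments in $2\pi\mathbb Q$ and all row and column sums of $(|s_{ij}|)$ are below one. We claim that, for every test matrix and every assignment of types, \eqref{tf} converges on a disc of radius greater than one.

Add nodes with zero rows and columns to make the composition $\mb t^\circ$. Choose a positive matrix $O$ such that $(|s_{ij}|)+O$ is doubly stochastic. The normalized outer product of the row and column deficits will do. Write $s_{ij}=|s_{ij}|\varepsilon^{k_{ij}}$, where $\varepsilon=e^{2\pi\ii/N}$ and $N\ge2$. Take $N$ copies of every node and set
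\[
w_{(i,l),(j,l')}=|s_{ij}|\,\mb 1\{l'-l\equiv k_{ij}\ (\mathrm{mod}\ N)\}+O_{ij}/N.
\]
This matrix is positive and doubly stochastic, so it is a network. Give node $(j,l)$ the vector $\varepsilon^l\mb b_j$; complex inputs are allowed by linearity. Its messages and estimates are then $\varepsilon^l$ times those of node $j$ under $S$. The inputs sum to zero, so the estimates converge linearly to zero. This proves the claim.

Taking $S=0$, and then directed paths with weights $\frac12$, shows that each $G_a$ and each $D_aT_vE_{a'}$ converges on a disc of radius greater than one. Here $v$ is any word, possibly empty.

\emph{Step 2: minimal realization.} Work over the field of formal complex Laurent series. Let $\mc R$ be the span of the columns of all $T_vE_a$. Let $\mc R_0\subseteq\mc R$ consist of the vectors annihilated by all $D_aT_v$. Both spaces are invariant under every $T_a$. Choose columns of the matrices $T_vE_a$ that form a basis of $\mc R/\mc R_0$, and collect them in $\mc C$. Choose equally many rows of the matrices $D_aT_v$, collected in $\mc O$, so that $\mc H=\mc O\mc C$ is invertible. The induced maps on the quotient are
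\[
T_a'=\mc H^{-1}\mc OT_a\mc C,\qquad E_a'=\mc H^{-1}\mc OE_a,\qquad D_a'=D_a\mc C.
\]
They leave~\eqref{tf} unchanged, so (a) still holds. By Step 1, they are meromorphic on a common disc of radius greater than one, with poles only at zeros of $\det\mc H$. Also $T_u'=\mc H^{-1}\mc OT_u\mc C$ has order at least $|u|-c_0$ at zero, for a fixed $c_0$.

\emph{Step 3: cycles.} Fix a nonempty word $u$ and a number $\omega$ with $0<|\omega|<1$ and argument in $2\pi\mathbb Q$. Form a cycle with types $u$ whose weights have equal moduli, arguments in $2\pi\mathbb Q$, and product $\omega$. Attach an input path and an output path with sufficiently small positive weights. This is a test matrix. The transfer function between the ends of the paths is a nonzero constant times
\[
D_aT_v(I-\omega T_u)^{-1}T_uT_{v'}E_{a'},
\]
where $a,v,v',a'$ can be chosen freely. By Step 1, $\mc H(I-\omega T_u')^{-1}T_u'$ is holomorphic in the unit disc. Hence $\det(I-\omega T_u'(\zeta))\ne0$ on the connected domain $\{|\zeta|<1,\ \det\mc H(\zeta)\ne0\}$.

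These $\omega$ are dense in the unit disc. For no $\omega$ does the determinant vanish identically, since $I-\omega T_u$ and its induced map are invertible over the Laurent series. By Hurwitz's theorem, the determinant has no zero on that domain for any $|\omega|<1$. Thus $\rho(T_u'(\zeta))\le1$, and the lemma holds for $T_a',D_a',E_a',G_a$. \qed

\section{Proof of Lemma~\ref{lem5}}\label{appB}
Put $\sigma_1=\sqrt{1-\beta^2}$ and $\sigma_l=1$ for $l\ge2$. In the quadratic form of $8\Gamma$, bound each cross term by
\[
2\beta\sigma_l|x_lx_{l+1}|\le\beta(\sigma_l^2x_l^2+x_{l+1}^2).
\]
This gives $(1-\beta)^2I\preceq8\Gamma\preceq(1+\beta)^2I$. The map $\varrho\mapsto\phi$ is an automorphism of the unit disc, so $|\phi|<1$.

After the first row and column are removed, $8(cI-\Gamma)$ is tridiagonal Toeplitz, with diagonal $\beta(\varrho+\varrho^{-1})$ and off-diagonal $-\beta$. Such a matrix of size $j$ has determinant $\beta^j(\varrho^{-j-1}-\varrho^{j+1})/(\varrho^{-1}-\varrho)$. The Schur complement at the first entry is therefore
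\[
8c-(1-\beta^2)\Big(1+\beta\varrho\,\frac{1-\varrho^{2d-2}}{1-\varrho^{2d}}\Big)
=\frac{\beta(1+\beta\varrho)^2}{\varrho}\cdot\frac{1-\phi^2\varrho^{2d}}{1-\varrho^{2d}}.
\]
Here we used $8c=(1+\beta\varrho)(\varrho+\beta)/\varrho$ and $1-\phi^2=(1-\beta^2)(1-\varrho^2)/(1+\beta\varrho)^2$. Dividing $8c$ by this Schur complement gives the stated formula. \qed

\end{document}
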